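# Explaining Ensembles of Differently Ordered OBDDs: an Algebraic Complexity Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A majority vote of a few narrow ordered binary decision diagrams (OBDDs) is easy to explain if all of them read the features in the same order. Ordyniak, Paesani, Rychlicki and Szeider showed that it can be intractable if the orders differ. We determine which diagrams are responsible for this. For every monoid $M$ of maps permitted between consecutive layers, exactly one of three cases occurs. If $M$ is commutative, all their explanation problems are fixed-parameter tractable in the ensemble size. If $M$ is non-commutative and lies in the variety $\mathbf{DS}$, then for fixed ensemble size and arbitrary orders all minimal contrastive explanations of an example can be listed in polynomial time, while minimum local abductive explanation is NP-complete. Outside $\mathbf{DS}$, finding a single contrastive explanation is NP-hard and minimum abductive explanation is $\Sigma_2^p$-complete, again for fixed ensemble size. The middle case includes the OBDDs of width two and the permutation OBDDs of any fixed width at least three. The main tool is a covering argument for several factorization forests over the same set of leaves.

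## 1 Introduction

A formal explanation of a classifier's decision is a set of features that enforces the decision (an *abductive* explanation) or suffices to overturn it (a *contrastive* explanation). Barceló et al. [2] proposed comparing model types by the complexity of computing such sets. Ordyniak, Paesani, Rychlicki and Szeider [16] carried out a parameterized analysis for decision trees, decision sets, decision lists, OBDDs and majority ensembles of these. Further results on ensembles are due to Bassan et al. [6].

One of the largest gaps in [16] separates two kinds of OBDD ensembles. When the members share a feature order, every explanation problem is fixed-parameter tractable in the number of members plus their width. When the orders may differ, three members of width four make every problem NP-hard or coNP-hard. The underlying phenomenon is classical: it is NP-hard to decide whether two differently ordered OBDDs accept a common input (see [22]).

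The obvious remedy is to impose a common order, but this constrains the members jointly. We ask whether a condition on each member separately can do the job.

> *Which OBDDs remain explainable when they are combined in arbitrary orders?*

An OBDD of width $w$ processes each feature by applying a map to a set of $w$ states. We restrict OBDDs by prescribing the monoid $M$ from which these maps are taken. Examples are all permutations, all maps that never decrease the state, and all maps on two states.

**Contribution.** We answer the question for every $M$. The only obstruction is what we call a *trap*: a pair $a,b\in M$ such that $ab$ is idempotent and no product containing $bb$ equals $ab$. The monoids without traps form the variety known in semigroup theory as $\mathbf{DS}$. (The name is unrelated to decision sets.)

Our main result, Theorem 4, concerns a fixed number of trap-free OBDDs of fixed width, in any orders. Every example then has only polynomially many subset-minimal contrastive explanations, and they can be listed in polynomial time. In this respect such ensembles behave like a single decision tree [1]. In contrast, any trap yields exponentially many minimal contrastive explanations and makes it NP-hard to find one.

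A second dividing line is commutativity. Together, the two lines give a trichotomy for minimum local abductive explanations (FPT, NP-complete, $\Sigma_2^p$-complete) and one for minimum local contrastive explanations (FPT, W[1]-hard but in XP, NP-complete). We also obtain a class of models for which minimum global explanations take polynomial time although minimum local abductive explanations are NP-hard.

**Earlier work.** Our OBDDs are the read-once case of the programs over monoids of Barrington and Thérien [5]. Satisfiability of programs with unrestricted reading is studied in [3, 13, 14]. Its boundary is different from ours, since it is NP-complete for every non-solvable group.

The polynomial bound in Theorem 4 can be derived from known results in two special cases:

- For groups, the superlinear lower bounds for computing AND by permutation branching programs, due to Cai and Lipton [8] and Barrington and Straubing [4], imply that minimal contrastive explanations have bounded size.
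- For aperiodic monoids in $\mathbf{DS}$, Gavaldà and Thérien [12] showed that programs correspond to decision trees of bounded rank.

Neither argument covers $\mathbf{DS}$. A trap-free OBDD of width four computes a parity of long disjoint conjunctions, which has neither bounded contrastive explanations nor a small decision tree. Our proof uses Simon's factorization forests [18] instead.

Lying outside $\mathbf{DS}$ is known to make membership and intersection problems PSPACE-complete when the number of automata is unbounded [7, 10]. Our use of alternating words in Section 6.2 follows that work. The extended version [17] of [16] announces a second part on decision diagrams, which we have not seen.

## 2 Preliminaries

We write $[w]=\{1,\dots,w\}$. For the classes FPT, XP and W[1] we refer to [9].

**Examples.** Let $F$ be a set of $n\ge1$ binary features. An *example* is a map $e:F\to\{0,1\}$, and $e_0$ is the all-zero example. For $Z\subseteq F$, the example $e^Z$ differs from $e$ exactly on $Z$. We identify a partial example with its set of *literals* $(f=z)$.

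**Monoids.** Maps on $[w]$ are composed from left to right, so that $q\cdot(ab)=(q\cdot a)\cdot b$. A *monoid on $[w]$* is a set $M$ of such maps that contains the identity and is closed under composition. Throughout, we put
$$N=w^w,\qquad \omega=w!,\qquad h=9N.$$
Then $|M|\le N$, and $m^\omega$ is idempotent for every $m\in M$. The monoid is *aperiodic* if $m^{\omega+1}=m^\omega$ for all $m\in M$.

An element $m$ is a *factor* of $m'$ if $m'=umv$ for some $u,v\in M$. This relation is transitive. The set of factors of an idempotent $\varepsilon$ is denoted by $\Sigma(\varepsilon)$.

A *trap* is a pair $(a,b)$ in $M$ such that $ab$ is idempotent and $b^2\notin\Sigma(ab)$. The two elements of a trap do not commute, since otherwise $ab=abab=ab^2a$. Hence commutative monoids are trap-free.

The properties in the next lemma are standard for $\mathbf{DS}$. We derive them directly from the absence of traps.

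**Lemma 1.** *Let $M$ be trap-free, let $\varepsilon\in M$ be idempotent, and let $m\in\Sigma(\varepsilon)$.*

1. *$\Sigma(\varepsilon)$ is closed under products.*
2. *$(\varepsilon m\varepsilon)^\omega=\varepsilon$.*
3. *If $M$ is aperiodic, then $\varepsilon m\varepsilon=\varepsilon$.*

*Proof.* Write $\varepsilon=umv$ and let $g=v\varepsilon um$. Then $g^2=v\varepsilon(umv)\varepsilon um=g$. Moreover, $\varepsilon$ is a factor of $g$ and $umgv=\varepsilon$, so $\Sigma(g)=\Sigma(\varepsilon)$. Since $(v\varepsilon u,m)$ is not a trap, $m^2\in\Sigma(\varepsilon)$. Thus $\Sigma(\varepsilon)$ is closed under squaring.

The element $mv\varepsilon$ lies in $\Sigma(\varepsilon)$, and its square has $\varepsilon m$ as a factor. Hence $\varepsilon m\in\Sigma(\varepsilon)$, for every idempotent $\varepsilon$ and each of its factors $m$. Apply this to $g$ and any $t\in\Sigma(\varepsilon)=\Sigma(g)$. We obtain $gt=v\varepsilon umt\in\Sigma(\varepsilon)$, so $mt\in\Sigma(\varepsilon)$. This proves (1).

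By (1) there are $u',v'$ with $\varepsilon=u'\varepsilon m\varepsilon v'$, and therefore $\varepsilon=(\varepsilon u'\varepsilon)(\varepsilon m\varepsilon)(\varepsilon v'\varepsilon)$. The set $\varepsilon M\varepsilon$ is a finite monoid with identity $\varepsilon$, and in a finite monoid every factor of the identity is invertible. So $(\varepsilon m\varepsilon)^\omega$ is an invertible idempotent of $\varepsilon M\varepsilon$, which proves (2).

In the aperiodic case, (2) gives $\varepsilon m\varepsilon=(\varepsilon m\varepsilon)^{\omega+1}=(\varepsilon m\varepsilon)^\omega=\varepsilon$. ∎

A trap violates (1), and (1) characterizes $\mathbf{DS}$ [10, Proposition 2]. So the trap-free monoids are exactly those in $\mathbf{DS}$. Applying (2) with $m=b^2$ shows that their submonoids are trap-free too.

The following monoids are trap-free.

- *Permutation groups.* Every element is a factor of every other.
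- *All maps on two states.* An idempotent $ab$ is either the identity, in which case $b^2$ is the identity, or a constant map, in which case $b^2\cdot ab=ab$.
- *The forward maps on $[w]$*, that is, the maps with $q\cdot m\ge q$ for all $q$. If $ab$ is idempotent, then $a$ and $b$ fix each state in its image, so $ab\cdot b^2=ab$. This monoid is aperiodic, and it is non-commutative for $w\ge3$.
- *The monoid on $\{0,1\}^2$ generated by $(p,t)\mapsto(p,0)$ and $(p,t)\mapsto(p\oplus t,1)$.* It computes parities of disjoint conjunctions. For an idempotent $\varepsilon$ other than the identity, every $\varepsilon m\varepsilon$ permutes the image of $\varepsilon$, so every $m$ is a factor of $\varepsilon$. The identity has only the trivial factorization.

**OBDDs and Ensembles.** An *OBDD of width $w$* consists of an order $f_1<\dots<f_n$ of $F$, maps $\mu(f,0)$ and $\mu(f,1)$ on $[w]$ for every feature $f$, a start state, and a set of accepting states. The *word* of an example $x$ is the sequence
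$$\mu(f_1,x(f_1)),\ \dots,\ \mu(f_n,x(f_n)),$$
and its *value* is the product of these letters. The OBDD accepts $x$, that is, assigns class 1, if the value sends the start state to an accepting state.

A complete OBDD in the sense of [16] takes this form once the vertices of each layer are numbered. Small layers are padded, and unread features receive the identity. The numbering is part of the input.

The *monoid of an OBDD* is generated by its maps $\mu(f,z)$. If it is contained in $M$, we speak of an *$M$-OBDD*. An *ensemble* $\mathcal E$ is a multiset of an odd number of OBDDs over $F$, each with its own order, and $\mathcal E(x)$ is their majority class. An ensemble is *trap-free*, *aperiodic* or *commutative* if the monoid of each member is. Different members may have different monoids.

**Factorization Trees.** A *factorization tree* of a non-empty word over $M$ is an ordered rooted tree whose leaves, from left to right, are the letters of the word. The value of a node is the product of the letters below it. Every inner node has at least two children. If it has three or more, all its children must have the same idempotent value, and we call it an *idempotent node*.

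**Proposition 2** (Simon [18]). *Every non-empty word over a finite monoid $M$ has a factorization tree of height at most $9|M|$.*

The word of an example in an OBDD of width $w$ therefore has a factorization tree of height at most $h$. We identify its leaves with the features.

## 3 Considered Problems and Parameters

We use the four explanation types of [16]. Let $\mathcal E$ be an ensemble, $e$ an example and $c$ a class.

- A *local abductive explanation* (lAXp) for $e$ is a set $A\subseteq F$ such that all examples that agree with $e$ on $A$ have class $\mathcal E(e)$.
- A *local contrastive explanation* (lCXp) for $e$ is a set $A\subseteq F$ such that $\mathcal E(e^Z)\ne\mathcal E(e)$ for some $Z\subseteq A$.
- A *global abductive explanation* (gAXp) for $c$ is a partial example all of whose completions have class $c$.
- A *global contrastive explanation* (gCXp) for $c$ is a partial example none of whose completions has class $c$.

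A gCXp for $c$ is the same as a gAXp for $1-c$, so our proofs only treat gAXps.

For each type $\mathcal P$, the problem $\mathcal P_\subseteq$ asks for a subset-minimal explanation or a report that none exists. The problem $\mathcal P_{||}$ asks whether there is an explanation of size at most a given $k$. "Minimal" always refers to inclusion and "minimum" to cardinality. The prefix $M$, as in $M\text{-lAXp}_{||}$, restricts the input to ensembles of $M$-OBDDs for a fixed monoid $M$.

The parameters are the number $\ell$ of members (*ens_size*), their width $w$ (*width_elem*), and $k$ (*xp_size*).

## 4 Overview of Results

Table 1 applies to every fixed monoid $M$. The entries FPT, XP and W[1]-hard refer to the parameter *ens_size*. All other entries hold for every sufficiently large constant ensemble size.

| | $M$ commutative | $M$ non-commutative and trap-free | $M$ has a trap |
|---|---|---|---|
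| number of minimal lCXps | polynomial (Thm 4) | polynomial (Thm 4) | can be exponential (Thm 14) |
| $\mathcal P_\subseteq$, all four types | FPT (Thm 7) | XP (Cor 5) | NP-hard (Thm 14) |
| minimum lCXp | FPT (Thm 7) | XP, W[1]-hard (Cor 5, Thm 11) | NP-complete (Thm 14) |
| minimum lAXp | FPT (Thm 7) | NP-complete (Cor 5, Thm 10) | $\Sigma_2^p$-complete (Thm 15) |
| minimum gAXp, gCXp | FPT (Thm 7) | in NP$^\star$ (Cor 5) | $\Sigma_2^p$-complete (Thm 15) |

*Table 1: Explanation complexity for ensembles of $M$-OBDDs with arbitrary orders.*

The entry marked $\star$ depends further on $M$. It is in XP if $M$ is aperiodic (Theorem 6). It is NP-complete for OBDDs of width two and for every non-abelian permutation group (Theorem 12). We do not determine the exact boundary inside this entry.

## 5 Algorithmic Results

Throughout this section, $\mathcal E=\{O_1,\dots,O_\ell\}$ is a trap-free ensemble of width $w$. The member $O_j$ has order $<_j$ and maps $\mu_j$. Factors are always taken in the monoid of the member under consideration.

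### 5.1 A Listing Theorem for Trap-Free Ensembles

A minimal contrastive explanation can be arbitrarily large. We show that it is nevertheless assembled from a bounded number of pieces, all taken from one family of polynomial size.

For $j\in[\ell]$, an interval $I$ of $<_j$, and an idempotent $\varepsilon$ in the monoid of $O_j$, let
$$\Lambda(j,I,\varepsilon)=\{\,(f=z)\mid f\in I,\ \mu_j(f,1-z)\notin\Sigma(\varepsilon)\,\}.$$
By definition, for every example $y$,
$$y\text{ agrees with }\Lambda(j,I,\varepsilon)\iff \mu_j(f,y(f))\in\Sigma(\varepsilon)\text{ for all }f\in I.\tag{B}$$

A *block* is a set $\Lambda(j,I,\varepsilon)$ or a set consisting of one literal. There are at most $2n+\ell Nn^2$ blocks, and they can be computed in time polynomial in $n$, $\ell$ and $N$.

**Lemma 3.** *There is a computable function $d=d(\ell,w)$ with the following property. If $Z$ is a minimal lCXp for an example $e$, then there is a union $\sigma$ of at most $d$ blocks such that*
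$$Z=\{\,f\mid (f=1-e(f))\in\sigma\,\}.$$

*Proof.* Let $x=e^Z$. By minimality, $\mathcal E(x)\neq\mathcal E(e)$, while $\mathcal E(e^{Z'})=\mathcal E(e)$ for all $Z'\subsetneq Z$. For each $j$, fix a factorization tree $T_j$ of height at most $h$ for the word of $x$ in $O_j$.

For an idempotent node $\nu$ of $T_j$ with value $\varepsilon$ and leaf set $I$, put $\Lambda_\nu=\Lambda(j,I,\varepsilon)$. All letters below $\nu$ are factors of $\varepsilon$, so $x$ agrees with $\Lambda_\nu$ by (B). We say that $\nu$ *holds* a feature $f\in Z$ if $(f=x(f))\in\Lambda_\nu$. Equivalently, $f\in I$ and $\mu_j(f,e(f))\notin\Sigma(\varepsilon)$. A feature can only be held by its ancestors, hence by at most $\ell h$ nodes in total.

Let $S\subseteq Z$ be maximal such that no node holds two features of $S$. Then every feature of $Z\setminus S$ is held by a node that also holds a feature of $S$. Let $\sigma$ consist of the literals $(f=x(f))$ for $f\in S$, together with the sets $\Lambda_\nu$ for all nodes $\nu$ that hold a feature of $S$.

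The set $\sigma$ is a union of at most $|S|(1+\ell h)$ blocks. The example $x$ agrees with it, and it contains $(f=x(f))$ for all $f\in Z$. So it satisfies the required equation, and it remains to bound $|S|$.

Define
$$t_\ell=\omega,\qquad t_{j-1}=(2Nt_j+3)^h\quad\text{for }j=\ell,\dots,1,$$
and suppose that $|S|\ge t_0$. To *restore* a feature $f\in Z$ means to change its value from $x(f)$ back to $e(f)$. We construct sets $S=S_0\supseteq S_1\supseteq\dots\supseteq S_\ell$ with $|S_j|\ge t_j$. For each $j\geq 1$ we also find an idempotent node $\nu_j$ of $T_j$, with value $\varepsilon_j$, and an element $m_j\in\Sigma(\varepsilon_j)$ such that:

- (a) The features of $S_j$ lie below distinct children of $\nu_j$. None of these children is the first or the last child, and no two are consecutive.
- (b) Restoring any one feature of $S_j$ changes the value of the child containing it from $\varepsilon_j$ to $m_j$.

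Assume that $S_{j-1}$ has been constructed. Some node $\nu_j$ of $T_j$ has at least $2Nt_j+3$ children containing a feature of $S_{j-1}$, since otherwise $|S_{j-1}|\le(2Nt_j+2)^h<t_{j-1}$. This node has at least three children, so it is idempotent.

Choose one feature of $S_{j-1}$ below each of those children. Discard the first and the last chosen feature. Also discard the chosen feature held by $\nu_j$, if there is one; by the choice of $S$ there is at most one. Among the rest, keep every second feature. At least $Nt_j$ features remain, and they satisfy (a).

Let $f$ be a remaining feature. Since $\nu_j$ does not hold $f$, the letter $\mu_j(f,e(f))$ lies in $\Sigma(\varepsilon_j)$. So do all letters of $x$ below $\nu_j$. By Lemma 1(1), restoring $f$ gives the child containing it a value in $\Sigma(\varepsilon_j)$. There are at most $N$ possible values, so some value $m_j$ is produced by at least $t_j$ of the remaining features. These features form $S_j$.

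Now choose $D\subseteq S_\ell$ with $|D|=\omega$, and restore all features of $D$ simultaneously. Fix any $j$. As $D\subseteq S_j$, all changed leaves of $T_j$ lie below $\nu_j$. By (a) and (b), exactly $\omega$ children of $\nu_j$ are affected and now have value $m_j$, and each of them stands between two unaffected children of value $\varepsilon_j$. By Lemma 1(2), the new value of $\nu_j$ is
$$(\varepsilon_jm_j\varepsilon_j)^\omega=\varepsilon_j.$$
So the value of the whole word is unchanged in every member. Hence $\mathcal E(e^{Z\setminus D})=\mathcal E(x)$, which contradicts the minimality of $Z$.

We conclude that $|S|<t_0$, and the lemma holds with $d=t_0(1+\ell h)$. ∎

**Theorem 4.** *Given a trap-free ensemble and an example $e$, all minimal lCXps for $e$ can be listed in time $(2n+\ell Nn^2)^{O(d(\ell,w))}$. In particular, their number and the running time are polynomial for fixed $\ell$ and $w$.*

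*Proof.* For every union $\sigma$ of at most $d$ blocks, form the set $Z=\{f\mid(f=1-e(f))\in\sigma\}$, and keep it if $\mathcal E(e^Z)\ne\mathcal E(e)$. Every kept set is an lCXp, and by Lemma 3 every minimal lCXp is kept. We output the inclusion-minimal kept sets. ∎

The proofs use only that the class of an example is determined by its $\ell$ values. Theorem 4 therefore also applies to weighted votes and to any number of classes. For the same reason, satisfiability is decidable in polynomial time for programs over a fixed monoid in $\mathbf{DS}$ that make a fixed number of passes over their input, each in its own order.

**Corollary 5.** *For trap-free ensembles, the following are in XP parameterized by ens_size + width_elem:*

1. *deciding whether a given set or partial example is an explanation, for each of the four types;*
2. *the four problems $\mathcal P_\subseteq$, and $\mathrm{lCXp}_{||}$.*

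*Consequently, all four problems $\mathcal P_{||}$ are in NP when both parameters are constant.*

*Proof.* A set is an lCXp for $e$ if and only if it contains a minimal one. It is an lAXp for $e$ if and only if its complement is not an lCXp, that is, if and only if it meets every minimal lCXp. This is the duality of Ignatiev et al. [15]. To test a partial example $\tau$, take any completion $e$. Then $\tau$ is a gAXp for $c$ if and only if $\mathcal E(e)=c$ and the domain of $\tau$ is an lAXp for $e$. So (1) follows from Theorem 4.

Both lCXp problems are solved by inspecting the list. A minimal lAXp is obtained from $F$ by deleting features as long as the test in (1) permits.

For a minimal gAXp, we first need an example of class $c$. If $\mathcal E(e_0)=c$, we take $e_0$. Otherwise we take $e_0^Z$ for a minimal lCXp $Z$ for $e_0$; if there is no such $Z$, there is no gAXp for $c$. We then delete literals from this example in the same way. ∎

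### 5.2 Aperiodic OBDDs and their Ensembles

For aperiodic ensembles, blocks also locate minimum global explanations. We use an idea of Umans [21]: a shortest implicant that almost contains a term from a known family of implicants is close to that term.

**Theorem 6.** *For aperiodic trap-free ensembles, $\mathrm{gAXp}_{||}$ and $\mathrm{gCXp}_{||}$ are in XP parameterized by ens_size + width_elem.*

*Proof.* Let $\tau$ be a minimum gAXp for $c$, and let $X$ be the set of features it leaves unassigned. The *$j$-type* of a feature $f$ is the pair $(\mu_j(f,0),\mu_j(f,1))$. We first choose a completion $x$ of $\tau$ with the following property.

> $(\ast)$ If an interval of $<_j$ contains at least $4\ell$ features of $X$ of the same $j$-type, then $x$ takes both values on these features.

For every $j$ and every $j$-type, list the features of $X$ of that type in the order $<_j$. Cut the list into consecutive segments of size $2\ell$, ignoring the remainder. Each feature lies in at most $\ell$ segments, so any $p$ segments together contain at least $2p$ features. By Hall's theorem, we can assign to every segment two of its features, with no feature assigned twice. Let $x$ be 0 on one of them and 1 on the other, and arbitrary on the rest of $X$. Any $4\ell$ consecutive entries of a list contain a whole segment, so $(\ast)$ holds.

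For each $j$, take a factorization tree $T_j$ of height at most $h$ for the word of $x$ in $O_j$. Mark the root, and recursively mark the first and last child of every marked inner node. Each tree has fewer than $2^{h+1}$ marked nodes. Let $\sigma$ be the union of the following blocks:

- $\{(f=x(f))\}$ for every marked leaf $f$;
- $\Lambda(j,I,\varepsilon)$ for every marked idempotent node of $T_j$, where $\varepsilon$ is its value and $I$ is the set of leaves below its unmarked children.

By (B), $x$ agrees with $\sigma$.

We claim that every example $y$ that agrees with $\sigma$ gives each marked node the same value as $x$ does. We argue by induction from the leaves. The claim is immediate for leaves and for nodes with two children. At an idempotent node with value $\varepsilon$, the first and last child keep the value $\varepsilon$. By (B) and Lemma 1(1), the letters of $y$ between them multiply to some $m\in\Sigma(\varepsilon)$. By Lemma 1(3), the node has value $\varepsilon m\varepsilon=\varepsilon$. This proves the claim. Applied to the roots, it shows that $\sigma$ is a gAXp for $c$.

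Consider one of the blocks $\Lambda(j,I,\varepsilon)$ above. If $I\cap X$ contains at least $4\ell$ features of some $j$-type, then by $(\ast)$ both letters of that type occur below the corresponding node. Both are then in $\Sigma(\varepsilon)$, so no feature of that type contributes a literal to the block. Hence each of the blocks forming $\sigma$ has at most $4\ell N^2$ literals on $X$.

The literals of $\sigma$ outside $X$ belong to $\tau$, because $x$ agrees with both sets. Therefore
$$|\sigma\setminus\tau|\le r:=\ell2^{h+1}\cdot4\ell N^2.$$
As $\tau$ is minimum, $|\tau|\le|\sigma|$, and so $|\tau\setminus\sigma|\le r$ as well.

The algorithm enumerates all unions of at most $\ell2^{h+1}$ blocks, and all partial examples that differ from such a union in at most $2r$ literals. It tests each of them by Corollary 5 and returns a smallest gAXp found. ∎

### 5.3 Commutative OBDDs and their Ensembles

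Commutative members can be reordered freely, which leads back to the ordered ensembles of [16, Section 5.4]. We include a direct proof for completeness.

**Theorem 7.** *For commutative ensembles, all eight problems are FPT parameterized by ens_size + width_elem.*

*Proof.* Reordering the features does not change any value, so we may assume that all members use the same order. Running them in parallel gives one diagram with state set $[w]^\ell$. A minimum lCXp is a shortest path in this diagram to a final state of the opposite class, where deviating from $e$ costs 1.

For a minimum gAXp, process the features in order and record the set of states reachable under the choices made so far. Each feature is either left unassigned at cost 0 or given a value at cost 1, and this choice determines the next set. We seek a cheapest way to end with a set containing only states of class $c$. This is a shortest path problem on $(n+1)2^{w^\ell}$ vertices.

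For a minimum lAXp, we let $c=\mathcal E(e)$ and allow only the value $e(f)$ for $f$. Finally, minimum explanations are also minimal. ∎

A decision set or decision list with $m$ rules is a commutative OBDD of width $2^m$, whose state is the set of rules falsified so far. The same holds for a decision tree with $m$ leaves of one class. So the ensembles of trees, sets and lists for which [16] shows all problems to be FPT belong to the first column of Table 1.

## 6 Hardness Results

Fix a monoid $M$ on $[w]$. We describe OBDDs by *expressions*. An expression is a product of constants $m\in M$ and terms $m^f$, in which each feature occurs at most once. The term $m^f$ stands for $m$ if $f=1$ and for the identity if $f=0$.

For an expression $W$ and states $q,r$, let $[W:q\to r]$ be the $M$-OBDD that accepts $x$ if and only if $q\cdot W(x)=r$. It is obtained by multiplying each constant into a neighbouring layer and giving the identity to all features that do not occur. Changing the accepting states yields complements and constant OBDDs.

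As in [16], we adjust thresholds by adding constant members. Adding one accepting and one rejecting constant member does not change the majority. So hardness for one ensemble size implies hardness for all larger odd sizes.

**Lemma 8.** *Given $p$ $M$-OBDDs and $t\in[p]$, one can construct an ensemble of $2p-1$ $M$-OBDDs that accepts an example if and only if at least $t$ of the given OBDDs do.*

*Proof.* Add $p-t$ OBDDs that always accept and $t-1$ that always reject. A majority then consists of $p$ votes. ∎

For $t=p$, we call this ensemble the *conjunction* of the given OBDDs.

### 6.1 Non-Commutative OBDDs and their Ensembles

In this subsection, $a,b\in M$ and $q\in[w]$ satisfy $q\cdot ab\ne q\cdot ba$. Nothing is assumed about longer products. The following gadget needs no such knowledge, because on the relevant examples its two OBDDs compute the same product and cast opposite votes.

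**Lemma 9.** *For disjoint pairs of features $(u_1,v_1),\dots,(u_p,v_p)$, there are $M$-OBDDs $O$ and $O'$ such that:*

1. *if $x$ does not set both features of any pair to 1, then exactly one of $O$ and $O'$ accepts $x$;*
2. *if $x$ is 1 exactly on the two features of one pair, then both accept $x$.*

*Proof.* Let $U=\prod_i a^{u_i}b^{v_i}$ and $U'=\prod_i b^{v_i}a^{u_i}$. Let $O=[U:q\to q\cdot ab]$, and let $O'$ be the complement of $[U':q\to q\cdot ab]$. In case (1) we have $U(x)=U'(x)$. In case (2) we have $U(x)=ab$ and $U'(x)=ba$. ∎

Vertex Cover is NP-hard on graphs of maximum degree three [11]. It remains so if the edge set comes partitioned into three matchings. To see this, subdivide every edge twice, which raises the vertex cover number by the number of original edges. Give the edges at each original vertex distinct colors from $[3]$. Each remaining edge meets only two others and can be colored greedily.

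**Theorem 10.** *If $M$ is non-commutative, then $M\text{-}\mathrm{lAXp}_{||}$ is NP-hard for ensembles of size seven.*

*Proof.* Take a Vertex Cover instance with three matchings, and use its vertices as features. The ensemble consists of the two OBDDs of Lemma 9 for each matching and one OBDD that always rejects.

An example whose 1-features form an independent set receives exactly three votes and has class 0. This includes $e_0$. An example whose 1-features are the two ends of an edge receives four votes and has class 1. Hence the lAXps for $e_0$ are exactly the vertex covers. ∎

By Theorems 6 and 10, for seven OBDDs of width three with forward maps, minimum global explanations take polynomial time while minimum local abductive explanations are NP-hard.

**Theorem 11.** *If $M$ is non-commutative, then $M\text{-}\mathrm{lCXp}_{||}$ is W[1]-hard parameterized by ens_size + xp_size.*

*Proof.* We reduce from Multicolored Clique [9], with color classes $V_1,\dots,V_p$ and parameter $p$. The features are the vertices and the edges. They fall into $k=p+\binom p2$ parts, namely the sets $V_i$ and the sets $E_{ij}$ of edges between $V_i$ and $V_j$.

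Since $a$ does not commute with $b$, there is a state $s$ with $s\cdot a\ne s$. For every part $C$, take the OBDD $[\prod_{f\in C}a^f:s\to s\cdot a]$. It rejects if no feature of $C$ is 1, and it accepts if exactly one is.

For every ordered pair $i\ne j$ and every $v\in V_i$, let
$$W_{v,j}=a^v\prod_{g\in E_{ij},\ v\in g}b^g.$$
Take two OBDDs $[\prod_{v\in V_i}W_{v,j}:q\to q\cdot ab]$, one running through $V_i$ in a fixed order and the other in the reverse order.

Let $\mathcal E$ be the conjunction of all these OBDDs. It has $O(p^2)$ members and rejects $e_0$. So $e_0$ has an lCXp of size at most $k$ if and only if $\mathcal E$ accepts an example with at most $k$ ones. Such an example must select exactly one feature from every part.

For any such selection, the expression for $(i,j)$ evaluates to $ab$ if the selected vertex of $V_i$ comes no later than the endpoint in $V_i$ of the selected edge of $E_{ij}$. Otherwise it evaluates to $ba$. Thus both OBDDs for $(i,j)$ accept if and only if these two vertices coincide. The selection is therefore accepted if and only if it describes a clique. ∎

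The next theorem shows that aperiodicity cannot be dropped from Theorem 6.

**Theorem 12.** *Suppose that (i) $M$ contains two non-commuting permutations, or (ii) $M$ consists of all maps on two states. Then $M\text{-}\mathrm{gAXp}_{||}$ and $M\text{-}\mathrm{gCXp}_{||}$ are NP-hard for ensembles of constant size.*

*Proof.* (i) Take $a$ and $b$ to be the two permutations, with $q\cdot ab\neq q\cdot ba$. Let $G$ be the group they generate, and let $\Omega$ be the orbit of $q$ under $G$.

Consider a Vertex Cover instance with three matchings and budget $k$. For each matching, let $U$ and $U'$ be as in the proof of Lemma 9. Let each of $R$ and $R'$ be a product of $k+1$ copies of $\prod_{g\in G}g^{f_g}$, with fresh features for every copy and every matching. If at most $k$ features are fixed, then one copy in $R$ and one copy in $R'$ are untouched. So $R$ and $R'$ can still independently take any values in $G$.

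For each matching, the ensemble contains $[RUR':q\to q]$ and the complement of $[RU'R':q\to q]$. A seventh member always rejects.

Setting a vertex cover to 0 forces $U=U'$ for each matching, and hence exactly three votes. This gives a gAXp for class 0.

Conversely, let $\tau$ be a partial example of size at most $k$ that leaves both ends $u,v$ of some edge unassigned. Extend $\tau$ arbitrarily to all other vertices. For the matching containing this edge, we then have $U=g_1a^ub^vg_2$ and $U'=g_1'b^va^ug_2'$ with constants in $G$.

Suppose that $U$ and $U'$ act equally on $\Omega$ for all four values of $(u,v)$. Put $z=g_1^{-1}g_1'$ and compute on $\Omega$. The value $(0,0)$ gives $g_2'=z^{-1}g_2$. The values $(1,0)$ and $(0,1)$ give $a=zaz^{-1}$ and $b=zbz^{-1}$. The value $(1,1)$ then gives $ab=zbaz^{-1}=ba$, which contradicts the choice of $q$.

So for some value of $(u,v)$ there is a state $r\in\Omega$ with $r\cdot U\ne r\cdot U'$. Let $R$ send $q$ to $r$, and let $R'$ send $r\cdot U$ to $q$. Then both OBDDs of this matching accept. For each other matching, choose $R'$ so that its first OBDD accepts. This completion of $\tau$ receives at least four votes. Hence the domain of every gAXp for class 0 of size at most $k$ contains a vertex cover.

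(ii) Let $\rho$ be the constant map to state 1, and let $\kappa$ swap the two states. We reduce from satisfiability of a CNF formula $\varphi$ with at most three literals per clause and at most three occurrences per variable [20]. By König's edge coloring theorem, we can color the occurrences with colors from $[3]$ so that no color repeats within a clause or within a variable.

The features are the set $Y$ of variables, a feature $u_C$ for each clause $C$, and four further features $y_0,r_1,r_2,r_3$. Let $L_{C,i}$ be $\kappa\kappa^y$ if the literal of color $i$ in $C$ is $y$, let it be $\kappa^y$ if that literal is $\neg y$, and let it be $\kappa$ if there is no such literal. So $L_{C,i}$ evaluates to the identity if $C$ has a true literal of color $i$, and to $\kappa$ otherwise. Using the same order of clauses throughout, put
$$W_i=\Big(\prod_C\rho^{u_C}L_{C,i}\Big)\kappa^{r_i},\qquad W_i'=\Big(\prod_CL_{C,i}\,\rho^{u_C}\Big)\kappa^{r_i}.$$
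Let $O_i=[W_i:1\to1]$, and let $O_i'$ be the complement of $[W_i':1\to1]$.

If all $u_C$ are 0, then $1\cdot W_i=1\cdot W_i'$. Otherwise, let $C$ be the last clause with $u_C=1$. Then these two states differ if and only if $L_{C,i}$ evaluates to $\kappa$. If the states are equal, exactly one of $O_i$ and $O_i'$ accepts. If they differ, both accept for a suitable $r_i$. Thus an assignment of $Y$ extends to an example accepted by all six OBDDs if and only if it falsifies some clause.

Let $O_0=[\kappa^{y_0}\prod_{y\in Y}\kappa^y:1\to1]$, which tests the parity of $Y\cup\{y_0\}$. Apply Lemma 8 with $t=7$ to six copies of $O_0$ and the complements of the six OBDDs above. The resulting ensemble accepts if and only if $O_0$ accepts and at least one of the six rejects.

Because of $O_0$, a gAXp for class 1 assigns all of $Y\cup\{y_0\}$. So one of size at most $|Y|+1$ exists if and only if $\varphi$ is satisfiable. ∎

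### 6.2 OBDDs with Traps and their Ensembles

Now let $(a,b)$ be a trap of $M$, and let $\varepsilon=ab$. We use only two facts about words in $a$ and $b$. A word $(ab)^i$ with $i\ge1$ has value $\varepsilon$, and a word containing $bb$ does not.

For an expression $W$, let $\mathcal T(W)$ consist of the $w$ OBDDs $[W:q\to q\cdot\varepsilon]$ with $q\in[w]$. They all accept $x$ if and only if $W(x)=\varepsilon$.

Let $\varphi$ be a CNF formula with at least one clause. Introduce a feature $o$ for every occurrence of a literal, and features $z_v,z_v'$ for every variable $v$. An occurrence is *selected* if its feature is 1. Writing $\mathrm{pos}(v)$ and $\mathrm{neg}(v)$ for the positive and negative occurrences of $v$, define
$$W_1=\prod_{C\in\varphi}\Big(ab\cdot\prod_{o\in C}a^o\cdot b\Big),$$
$$W_2=ab\cdot\prod_v\Big(a^{z_v}\cdot\prod_{o\in\mathrm{pos}(v)}(ab)^o\cdot\prod_{o\in\mathrm{neg}(v)}(ba)^o\cdot b^{z_v'}\Big).$$
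An example is *valid* if both expressions have value $\varepsilon$. Equivalently, it is accepted by all $2w$ members of $\mathcal V=\mathcal T(W_1)\cup\mathcal T(W_2)$.

**Lemma 13.**

1. *If the words that $W_1$ and $W_2$ spell on $x$ do not contain $bb$, then $x$ selects an occurrence in every clause and never selects two complementary occurrences. In particular, this holds for valid examples.*
2. *Given a satisfying assignment of $\varphi$ and one true occurrence in each clause, there is a valid example that selects exactly these occurrences.*

*Proof.* (1) A clause without a selected occurrence contributes $abb$ to $W_1$. If a variable has selected occurrences of both signs, then the last positive and the first negative one contribute $abba$ to $W_2$.

(2) Set $z_v=z_v'=0$ if $v$ is true, and $z_v=z_v'=1$ if $v$ is false. Every clause contributes $abab$ to $W_1$. A true variable contributes a word $(ab)^i$ to $W_2$, and a false variable contributes a word $a(ba)^ib=(ab)^{i+1}$, where $i\ge0$. So both values are $\varepsilon$. ∎

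**Theorem 14.** *Suppose that $M$ has a trap. For ensembles of size $4w-1$, the problem $M\text{-}\mathrm{lCXp}_{||}$ is NP-complete, and the four problems $M\text{-}\mathcal P_\subseteq$ are NP-hard under Turing reductions. Moreover, for every even $n$, an example can have $2^{n/2}$ minimal lCXps.*

*Proof.* By Lemma 13, the conjunction of $\mathcal V$ rejects $e_0$, and it accepts some example if and only if $\varphi$ is satisfiable.

As observed in [16, Section 6], each of the problems detects whether a model is constant. Here, $e_0$ has an lCXp (necessarily of size at most $n$) if and only if $\varphi$ is satisfiable. A minimal lAXp for $e_0$, and likewise a minimal gAXp for class 0, is empty if and only if $\varphi$ is unsatisfiable. Membership of $\mathrm{lCXp}_{||}$ in NP is clear.

For the last statement, take the conjunction of $\mathcal T(W)$ for $W=\prod_{i=1}^{n/2}(ab\,a^{u_i}a^{v_i}b)$. It rejects whenever $u_i=v_i=0$ for some $i$, and it accepts whenever exactly one feature of every pair is 1. So the minimal lCXps for $e_0$ are the sets containing exactly one feature of each pair. ∎

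**Theorem 15.** *If $M$ has a trap, then $M\text{-}\mathrm{lAXp}_{||}$, $M\text{-}\mathrm{gAXp}_{||}$ and $M\text{-}\mathrm{gCXp}_{||}$ are $\Sigma_2^p$-complete for ensembles of constant size.*

*Proof.* Membership follows by guessing an explanation and checking all completions.

For hardness we use the following $\Sigma_2^p$-complete problem [19]. Given a CNF formula $\varphi$ and a non-empty set $X$ of its variables, decide whether some assignment of $X$ has no satisfying extension. We add the clause $v\vee\neg v$ to $\varphi$ for each $v\in X$, and call its two occurrences the *selectors* $s_v$ and $\bar s_v$. We construct $\mathcal V$ for the resulting formula.

*Local explanations.* The elements of a trap do not commute. So Lemma 9 provides OBDDs $O$ and $O'$ for the pairs $(s_v,\bar s_v)$. Apply Lemma 8 with $t=4w$ to the members of $\mathcal V$ together with $2w$ copies each of $O$ and $O'$. The resulting ensemble has two properties:

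- An example that is 1 exactly on $s_v$ and $\bar s_v$, for some $v$, is accepted.
- An example that sets at most one selector of every pair to 1 is accepted if and only if it is valid. In particular, $e_0$ is rejected.

By the first property, an lAXp for $e_0$ of size at most $|X|$ consists of exactly one selector from every pair. Let $A$ be any set of this form, and let $\alpha$ be the assignment of $X$ that falsifies the selectors in $A$. By the second property, $A$ is an lAXp if and only if no valid example is 0 on $A$.

A valid example that is 0 on $A$ must select the other selector of every pair. By Lemma 13, such an example exists if and only if $\alpha$ has a satisfying extension. Hence there is an lAXp of size at most $|X|$ if and only if $(\varphi,X)$ is a yes-instance.

*Global explanations.* Let
$$W_3=\prod_{v\in X}\big(ab\,a^{s_v}a^{\bar s_v}b\big),\qquad W_4=\prod_{v\in X}\big(a\,b^{s_v}b^{\bar s_v}\big).$$
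If exactly one selector of every pair is 1, both values are $\varepsilon$. If some pair is $(0,0)$, then the word of $W_3$ contains $bb$. If some pair is $(1,1)$, then the word of $W_4$ does.

Apply Lemma 8 with $t=4w^2+1$ to $2w$ copies of every member of $\mathcal T(W_3)\cup\mathcal T(W_4)$, together with the complements of the members of $\mathcal V$. If some member of $\mathcal T(W_3)\cup\mathcal T(W_4)$ rejects, at most $2w(2w-1)+2w=4w^2$ of these OBDDs accept. So the ensemble accepts an example if and only if it sets exactly one selector of every pair to 1 and is not valid.

A gAXp for class 1 must assign every selector, since flipping a selector in an accepted example produces a rejected one. One of size at most $2|X|$ therefore assigns only the selectors and encodes an assignment $\alpha$ of $X$. By Lemma 13, such a partial example is a gAXp if and only if $\alpha$ has no satisfying extension. ∎

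Finally, we locate the exact width at which different orders make even minimal explanations hard. The reduction in [16, Section 6.3] uses width four.

**Corollary 16.** *The four problems $\mathcal P_\subseteq$ and $\mathrm{lCXp}_{||}$ are solvable in polynomial time for any fixed number of OBDDs of width two. They are NP-hard, in the sense of Theorem 14, for three OBDDs of width three.*

*Proof.* The first statement follows from Corollary 5, since the monoid of all maps on two states is trap-free.

For the second, let $1\cdot a=2$ and $2\cdot b=1$, and let all other transitions of $a$ and $b$ lead to state 3. Then $ab$ is idempotent and fixes state 1, while every word containing $bb$ sends state 1 to state 3. By Lemma 13, the reduction in Theorem 14 works with the conjunction of $[W_1:1\to1]$ and $[W_2:1\to1]$, which has three members. ∎

## 7 Conclusion

The cost of letting the members of an OBDD ensemble choose their own orders is governed by two properties of their transition maps. A non-commuting pair makes minimum local explanations hard, but by itself it does not prevent us from verifying explanations and finding minimal ones for fixed ensemble size. Those tasks become hard exactly when a trap is available. Both properties can be checked for each member separately.

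Three questions remain open.

1. The exponent $d(\ell,w)$ in Theorem 4 is doubly exponential in $\ell$. Theorem 11 shows that some dependence on $\ell$ is necessary unless FPT = W[1], but we do not know the right growth.
2. Theorems 6, 7 and 12 do not settle minimum global explanations for all trap-free monoids.
3. For which non-commutative trap-free monoids can a single minimal explanation be found in fixed-parameter time?
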